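# Minimum Node-Connectivity Augmentations with Small Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a simple undirected graph on $n$ nodes with minimum degree $\delta$, and let $1\le k\le n-2$. We consider the smallest sets of new edges that make $G$ $k$-node-connected, where any missing edge may be added. We prove that one of these sets has at most $\max(2,k-\delta+1)$ edges at every node. The bound is sharp for each positive value of $k-\delta$. When $\delta\ge k-1$, the new edges form disjoint paths, which proves a 1995 conjecture of Frank and Jordán under a weaker hypothesis. Any augmenting set can be turned, in polynomial time, into one that obeys the bound and has no more edges. We also prove an existence theorem for arbitrary degree bounds: if they can be met by some augmenting set, or merely as out-degree bounds in the directed problem, then some minimum augmenting set exceeds them by at most two.

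## 1. INTRODUCTION

An undirected graph $G$ is to be made $k$-node-connected (in short, $k$-connected) by adding as few edges as possible. There are usually many optimal solutions, and they may load the nodes very differently. If $G$ has no edges and $k=1$, for instance, a star and a path are both optimal. We ask how evenly the new edges can be spread *without increasing their number*.

For digraphs this is well understood. Frank and Jordán [4] found a min–max formula for the size of an optimal augmentation and characterized the possible degree vectors. They deduced that the connectivity of a digraph can be raised optimally from $\kappa$ to $k$ with at most $k-\kappa$ new edges entering and at most $k-\kappa$ leaving each node [4, Theorem 4.5].

For undirected graphs they obtained one consequence: the connectivity can be raised by one by adding disjoint paths [4, Corollary 4.8]. Repeating this gives new degrees at most $2(k-\kappa)$, with no guarantee that the number of new edges is minimum. They conjectured that a $(k-1)$-connected graph always has an *optimal* augmentation by disjoint paths, and noted that this holds for $k\le3$. They also asked for a more direct proof of their corollary.

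Since then, Jackson and Jordán [9] have solved the undirected minimization problem in polynomial time for each fixed $k$. Végh [13] gave a min–max formula and a polynomial algorithm for raising the connectivity by one, also for node-induced costs. We know of no min–max formula for the general undirected problem, and of no published proof of the conjecture. Recent work on the variant with a prescribed set of usable edges includes [1, 10].

Our first purpose is to prove an undirected counterpart of the degree bound. If $G$ has minimum degree $\delta$, then some optimal augmentation has maximum degree at most $\max(2,k-\delta+1)$. The connectivity of $G$ does not enter this bound. In particular, the conjecture holds for every graph with $\delta\ge k-1$, even a disconnected one. For an edgeless graph the bound is the one given by Harary's construction [8].

Our second purpose is to handle an arbitrary bound at each node. The condition of [4] for a directed augmentation with bounded out-degrees is also necessary in the undirected case, where it is not sufficient. We show that it becomes sufficient if each bound may be exceeded by two, and that the augmentation can then be chosen of minimum size. Thus the number of new edges and their distribution can be optimized simultaneously, up to an error independent of $k$ and $n$.

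Additive guarantees of this kind are known for spanning trees, by work of Fürer and Raghavachari [6] and of Singh and Lau [12]. Chan *et al.* [2] construct approximately cheapest $k$-connected graphs of small degree under metric costs, but there is no given graph to be retained. For a prescribed set of usable edges, Fukunaga *et al.* [5] obtain multiplicative guarantees.

We never need to know the size of an optimal augmentation. The proofs start from an optimal solution and move one end of one edge at a time. We use the pairs of sets and the uncrossing method of [4]. Shifting the ends of edges is also the basis of the directed algorithm of Végh and Benczúr [14], and the shortest-path argument of Section 3 is modelled on matroid partitioning [3]. The additional difficulty here is that moving the tail of an undirected edge also moves the head of its reverse.

Section 2 describes these moves. The bound in terms of $\delta$ is proved in Section 3, and general degree bounds are treated in Section 4. Section 5 discusses algorithms.

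Throughout, $G=(V,E)$ is a simple graph on $n$ nodes, $1\le k\le n-2$, and
$$r:=n-1-k\ge1 .$$
A *missing edge* joins two distinct nodes that are non-adjacent in $G$, and $m(v)$ is the number of missing edges at $v$. For a function $g$ on $V$ we write $g(Z):=\sum_{v\in Z}g(v)$.

An *augmentation* is a multiset $F$ of missing edges for which $G+F$ is $k$-connected. It is *minimum* if no augmentation has fewer edges, and *minimal* if none of its edges can be deleted. A minimal augmentation has no parallel edges. A node is *loose* if its degree in $G+F$ exceeds $k$, that is, if it has at most $r-1$ non-neighbours there. Each edge of $F$, with ends $v$ and $a$, gives two *arcs*, $va$ and $av$. The arc $va$ has tail $v$ and head $a$.

By a *pair* we mean an ordered pair $U=(X,Y)$ of disjoint non-empty subsets of $V$ with no edge of $G$ between them. Its *tail* is $X$, its *head* is $Y$, its *reverse* is $\overline U:=(Y,X)$, and its *demand* is
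$$p(U):=k-|V-(X\cup Y)|=|X|+|Y|-(r+1).$$
For nodes $x,y$ we say that $xy$ *covers* $U$ if $x\in X$ and $y\in Y$. An undirected edge covers $U$ if one of its orientations does.

Pairs $U=(X,Y)$ and $U'=(X',Y')$ are *dependent* if $X\cap X'$ and $Y\cap Y'$ are both non-empty. In that case their *meet* and *join*
$$U\wedge U':=(X\cap X',Y\cup Y'),\qquad U\vee U':=(X\cup X',Y\cap Y')$$
are again pairs. A family $\mathcal F$ of pairs is *independent* if no two members are dependent, and $p(\mathcal F)$ denotes the sum of their demands. We write $U\le U'$ if $X\subseteq X'$ and $Y\supseteq Y'$.

## 2. TIGHT PAIRS

For a multiset $F$ of missing edges, let $F(U)$ be the number of its arcs covering $U$. The *slack* of $U$ is $\sigma(U):=F(U)-p(U)$. Note that $\sigma(\overline U)=\sigma(U)$. The following is the undirected form of [4, Claim 4.2].

**Claim 2.1.** *$F$ is an augmentation if and only if every pair has non-negative slack.*

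*Proof.* A separating set of fewer than $k$ nodes in $G+F$ yields a pair with $p(U)\ge1$ and $F(U)=0$. Conversely, suppose that $G+F$ is $k$-connected and $p(X,Y)\ge1$. The subgraph of $G+F$ induced by $X\cup Y$ is $p(X,Y)$-connected, so at least $p(X,Y)$ of its edges join $X$ and $Y$. ∎

In the rest of this section $F$ is a minimal augmentation. A pair of slack zero is *tight*.

Let $U,U'$ be dependent. An arc covering both also covers their meet and their join. An arc covering exactly one of them covers at most one of the meet and the join, and we call it *lost* if it covers neither. No other arc covers the meet or the join. Since $p(U)+p(U')=p(U\wedge U')+p(U\vee U')$, we obtain
$$\sigma(U\wedge U')+\sigma(U\vee U')=\sigma(U)+\sigma(U')-(\text{number of lost arcs}).\tag{2.1}$$
Furthermore, if $x\in X$ and $|X|\ge2$, then
$$\sigma(X-x,Y)=\sigma(X,Y)+1-F(\{x\},Y).\tag{2.2}$$

**Claim 2.2.** (a) *The meet and join of two dependent tight pairs are tight, and no arc is lost.*

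(b) *At most one edge of $F$ at a loose node covers a given tight pair.*

*Proof.* Part (a) follows from (2.1). For (b), let $(X,Y)$ be tight. By symmetry we may assume that the loose node $x$ is in $X$. The slack of $(\{x\},Y)$ is $r$ minus the number of nodes of $Y$ not adjacent to $x$ in $G+F$, so it is positive. Hence $|X|\ge2$, and (2.2) applies. ∎

By minimality, each arc $e=va$ covers a tight pair. By Claim 2.2(a) there is a least such pair, which we denote by
$$L(e)=(X_e,Y_e).$$
Thus every tight pair covered by $e$ has its tail containing $X_e$ and its head contained in $Y_e$. Since $p(L(e))=F(L(e))\ge1$,
$$|X_e|+|Y_e|\ge r+2.\tag{2.3}$$
To *move $e$ to $y$* is to replace the edge $va$ by the missing edge $ya$. The edge and its two arcs keep their names after a move.

**Lemma 2.3.** *Moving $e=va$ to $y$ gives an augmentation if and only if $y\in X_e$. After such a move, $L(e)$ is still the least tight pair covered by $e$.*

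*Proof.* If $y\notin X_e$, the slack of $L(e)$ becomes negative. If $y\in X_e$, every tight pair covered by $va$ is covered by $ya$. The same holds for the reverse arcs and pairs, so no slack becomes negative. Also, $L(e)$ stays tight.

Finally, let $U$ be covered by $ya$ and tight after the move. The move left its slack unchanged if $va$ covered $U$, and raised it otherwise. Hence $U$ was tight and covered by $va$, so $U\ge L(e)$. ∎

**Lemma 2.4.** *If two distinct arcs $e,f$ have a common loose tail, then $Y_e\cap Y_f=\emptyset$. If they have a common loose head, then $X_e\cap X_f=\emptyset$.*

*Proof.* Otherwise $L(e)$ and $L(f)$ are dependent. Both arcs cover the meet in the first case and the join in the second, contrary to Claim 2.2. ∎

The next statement is Mader's theorem on critical circuits [11], in the form we need. We include its short derivation from Lemma 2.4.

**Lemma 2.5.** *The edges of $F$ with both ends loose form a forest.*

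*Proof.* Suppose they contain a circuit of length $t$. Add up $|Y_e|$ over its $2t$ arcs.

Let $e,f$ be the two arcs leaving a node $v$ of the circuit. The sets $Y_e,Y_f$ are disjoint, and by Claim 2.2(b) each contains only one neighbour of $v$ in $G+F$. Hence $|Y_e|+|Y_f|\le r+1$, and the sum is at most $t(r+1)$.

On the other hand, $av$ covers the reverse of $L(va)$, so $X_{va}\subseteq Y_{av}$. By (2.3), $|Y_{va}|+|Y_{av}|\ge r+2$. The sum is therefore at least $t(r+2)$, a contradiction. ∎

## 3. AUGMENTATIONS OF SMALL MAXIMUM DEGREE

Let $\delta$ be the minimum degree of $G$ and put $d:=\max(1,k-\delta)$. We prove the bound in a sharper form: apart from rounding, no node needs more than a fixed fraction of its missing edges. Define
$$g_0(v):=\left\lceil\frac{d+1}{r+d+1}\,m(v)\right\rceil .$$
Since $m(v)\le r+d$, we have $g_0(v)\le d+1$.

**Theorem 3.1.** *There is a minimum augmentation $F$ with $\deg_F(v)\le g_0(v)$ for every $v\in V$.*

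*Proof.* Call an augmentation *reduced* if it is minimal and no two of its edges can be replaced by a single edge. Minimum augmentations are reduced. With Section 5 in view, we state the two lemmas of this proof for a reduced augmentation $F$.

A node is *overloaded* if $\deg_F(v)>g_0(v)$, and *underloaded* if $\deg_F(v)<g_0(v)$. The *exchange digraph* of $F$ has node set $V$. It has an edge from $v$ to $y$ whenever $y\in X_e$ for some arc $e$ with tail $v$.

**Lemma 3.2.** *From every overloaded node, the exchange digraph has a path to an underloaded node.*

*Proof.* Suppose that the set $R$ of nodes reachable from some overloaded node contains no underloaded node. Then
$$(r+d+1)\deg_F(R)>(d+1)\,m(R).\tag{3.1}$$
Every $v\in R$ is loose, because
$$\deg_{G+F}(v)-k=\deg_F(v)+r-m(v)\ge r-\frac{r\,m(v)}{r+d+1}>0 .$$
Let $A$ be the set of arcs with tails in $R$. Then $|A|=\deg_F(R)$, and $X_e\subseteq R$ for every $e\in A$. Lemma 2.4, applied at each tail, gives
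$$\sum_{e\in A}|Y_e|\le m(R).\tag{3.2}$$

For $a\in V$, let $A_a$ consist of the arcs of $A$ with head $a$. Let $n_a$ be the number of nodes of $R-a$ not adjacent to $a$ in $G$. We claim that
$$\sum_{e\in A_a}\bigl(|X_e|+d-1\bigr)\le d\,n_a.\tag{3.3}$$
If $a$ is loose, the sets $X_e$ in this sum are disjoint. Then (3.3) follows from $|X_e|+d-1\le d|X_e|$.

If $a$ is not loose, then $t:=|A_a|\le k-\deg_G(a)\le d$. By (2.2) and the minimality of $L(e)$, the set $X_e$ contains the tail of no other arc of $A_a$. Hence $|X_e|\le n_a-t+1$, and the left side of (3.3) is at most
$$t(n_a-t+d)=d\,n_a-(d-t)(n_a-t)\le d\,n_a .$$

Now $\sum_a n_a=m(R)$. Adding (3.2) and all the inequalities (3.3), and using (2.3), we get $(r+d+1)|A|\le(d+1)\,m(R)$. This contradicts (3.1). ∎

To use such a path, we must know that its first move does not spoil the later ones.

**Lemma 3.3.** *Let $e=va$ and $f=wb$ be distinct arcs, and let $y\in X_e$ and $z\in X_f-X_e$. Suppose that $w=y$ or $w\notin X_e$. Then moving $e$ to $y$ and afterwards $f$ to $z$ gives an augmentation.*

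*Proof.* If $f$ is the reverse of $e$, the two moves replace $va$ by $yz$. Every tight pair covered by $va$ has $y$ in its tail and $z$ in its head, and we are done. So let $e$ and $f$ belong to different edges. We use the following observation, valid for any arc $h$.

$(*)$ *If $h$ covers a pair $U$ of slack $1$ whose tail does not contain $X_h$, then $U\vee L(h)$ is tight and no arc is lost for $U,L(h)$.*

Indeed, $U\wedge L(h)$ is covered by $h$ and is smaller than $L(h)$. It is therefore not tight, and (2.1) gives $(*)$.

Suppose that $U=(X,Y)$ has negative slack after the two moves. Below, slacks refer to $F$. Each move alone is permitted, so $\sigma(U)=1$, both old edges cover $U$, and neither new edge does. Reversing $U$ if necessary, we may assume that $wb$ covers it. Then $z\notin X$.

*Case 1: $va$ covers $U$.* Here $y\notin X$, so $(*)$ applies to $e$ and $U$. The tight pair $U\vee L(e)$ does not have $z$ in its tail, so $f$ does not cover it. As $f$ is not lost, it covers the meet. Hence $w\in X_e$, and so $w=y$. But $w\in X$ and $y\notin X$.

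*Case 2: $av$ covers $U$.* Here $a,w\in X$ and $v,b\in Y$, while $y\notin Y$. By $(*)$, applied to $e$ and $\overline U$, the pair $(Y\cup X_e,X\cap Y_e)$ is tight. The arc $bw$ does not cover it, since otherwise $f$ would cover its reverse, whose tail omits $z$. So $bw$ covers the meet, and
$$b\in X_e,\qquad w\notin Y_e .$$
The same argument with the roles of $e$ and $f$ interchanged gives $a\in X_f$. Thus either of the edges $va$, $wb$ may be replaced by $ab$. We show that they may both be replaced by a single copy of $ab$, contrary to the assumption that $F$ is reduced.

Suppose this replacement makes the slack of $U'=(X',Y')$ negative. Since each separate replacement is permitted, both old edges cover $U'$. Moreover, $\sigma(U')=0$ if the edge $ab$ covers $U'$, and $\sigma(U')=1$ otherwise. We may assume that the arc $va$ covers $U'$.

If $bw$ covers $U'$, then so does $ba$, and $U'$ is tight. This gives $w\in Y'\subseteq Y_e$, a contradiction.

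If $wb$ covers $U'$, then $a,b\in Y'$ and $\sigma(U')=1$. The pairs $U$ and $U'$ are dependent, since $f$ covers both. As $v\in X'\cap Y$ and $a\in X\cap Y'$, both $va$ and $av$ are lost. By (2.1), $U\wedge U'$ is tight. It is covered by $f$ and its tail omits $z$, again a contradiction. ∎

To prove the theorem, choose a minimum augmentation $F$ for which the *excess*
$$\sum_{v\in V}\max\bigl(0,\deg_F(v)-g_0(v)\bigr)$$
is smallest, and suppose it is positive. By Lemma 3.2, the exchange digraph has a path $v_0,v_1,\dots,v_\ell$ from an overloaded node to an underloaded one. Subject to the preceding choice, take $F$ and this path so that $\ell$ is smallest.

Let $e$ be an arc with tail $v_0$ and $v_1\in X_e$, and move $e$ to $v_1$. If $\ell=1$, the excess decreases, which is impossible. If $\ell\ge2$, then $\deg_F(v_1)=g_0(v_1)$ before the move. The excess is therefore unchanged, and $v_1$ becomes overloaded.

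Since the path was shortest, none of $v_2,\dots,v_\ell$ lies in $X_e$. Lemmas 3.3 and 2.3 show that each edge $v_iv_{i+1}$ with $i\ge1$ belongs to the new exchange digraph. This contradicts the choice of $\ell$. ∎

**Corollary 3.4.** *Some minimum augmentation has maximum degree at most $\max(2,k-\delta+1)$.*

If $G$ is not $k$-connected, every augmentation has maximum degree at least $d$. So the corollary is within one of what can be achieved with any number of edges.

The extra unit cannot be saved for any positive value of $k-\delta$. Given $d\ge1$, let $G$ be the complement of a $(d+1)$-regular graph with no perfect matching, and let $k=n-2$. Then $k-\delta=d$. The edges still missing after an augmentation form a matching, so some node receives all its $d+1$ missing edges.

**Corollary 3.5.** *If $G$ has minimum degree at least $k-1$, then some minimum augmentation consists of node-disjoint paths. In particular, this holds for every $(k-1)$-connected graph.*

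*Proof.* Take a minimum augmentation of maximum degree at most $2$. Every node on a circuit of it would be loose, contrary to Lemma 2.5. ∎

This proves the conjecture stated after Corollary 4.8 of [4]. It also proves that corollary without using the directed min–max theorem.

## 4. GENERAL DEGREE CONSTRAINTS

Let $g:V\to\mathbf Z_+$ be arbitrary. An arc covers at most one member of an independent family. Hence an augmentation with $\deg_F\le g$ can exist only if
$$p(\mathcal F)\le g(Z)\quad\text{for every $Z\subseteq V$ and every independent family $\mathcal F$ with all tails in $Z$.}\tag{4.1}$$
Replace each edge of $G$ by two opposite directed edges. By [4, Theorem 2.7 and Claim 4.2], condition (4.1) holds exactly when this digraph can be made $k$-connected with at most $g(v)$ new directed edges leaving each node $v$.

For undirected augmentations, (4.1) is not sufficient. An example is the edgeless graph on $n\ge3$ nodes with $k=1$ and $g\equiv1$.

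**Theorem 4.1.** *If $g:V\to\mathbf Z_+$ satisfies (4.1), then there is a minimum augmentation $F$ with $\deg_F(v)\le g(v)+2$ for every $v\in V$.*

*Proof.* Choose a minimum augmentation $F_0$ minimizing $\sum_v\max(0,\deg_{F_0}(v)-g(v)-2)$. Suppose that $\deg_{F_0}(v_0)>g(v_0)+2$ for some node $v_0$.

A *state* is a minimum augmentation together with one *marked* node. An arc is *active* if its tail is marked. A *step* moves an active arc $e$ to a node $y\in X_e$ and transfers the mark to $y$. By Lemma 2.3, steps are reversible. We consider only states reachable from $F_0$ with $v_0$ marked. Let $R$ be the set of nodes marked in these states.

A state with $y$ marked has the degrees of $F_0$, except that one unit has passed from $v_0$ to $y$. By the choice of $F_0$,
$$\deg_{F_0}(y)\ge g(y)+2\qquad\text{for every }y\in R.\tag{4.2}$$
Call an arc *outer* if its tail is in $R$ and its head is not. The same arcs are outer in all states, and their heads never change. Our aim is to show that there are at most $g(R)$ outer arcs.

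A step may destroy the tightness of a pair by means of the reverse of the moved arc. The following claim repairs such a pair without losing its outer arcs.

**Claim 4.2.** *Let $e=va$ be active, and let $U=(X,Y)$ be tight with $a\in X$ and $Y\cap X_e\ne\emptyset$. Put $U':=(X\cap Y_e,Y\cup X_e)$. Then $U'$ is tight and stays tight when $e$ is moved within $X_e$. Its head has the same nodes outside $R$ as $Y$, and it is covered by every outer arc covering $U$.*

*Proof.* The pair $U'$ is the meet of the dependent tight pairs $U$ and $\overline{L(e)}$. The head of their join lies in $X_e\subseteq R$, so an outer arc covering $U$ must cover the meet. Finally, $ay$ covers $U'$ for every $y\in X_e$. ∎

The next lemma treats the outer arcs together with one further arc.

**Lemma 4.3.** *Fix a state and an active arc $e_0$. Let $A$ consist of $e_0$ and the outer arcs. Call a state an $A$-state if it is reachable from the fixed one by steps moving arcs of $A$ only. Let $Z$ be the set of nodes marked in $A$-states, and call a pair stable if it is tight in every $A$-state. Then there is an independent family of stable pairs with tails in $Z$ such that each arc of $A$ with tail in $Z$ covers a member.*

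*Proof.* In this proof all states are $A$-states, and all moved or active arcs belong to $A$. The heads of the arcs of $A$ never change. Hence, if a pair is tight before and after a step, it is covered by the same arcs of $A$ before and after. In particular, whether an arc of $A$ covers a stable pair does not depend on the state.

The set $A_Z$ of arcs of $A$ with tails in $Z$ is also the same in all states. Each of them is active in some state, since it stays in place until the mark reaches its tail. An active arc $e$ has $X_e\subseteq Z$. We first observe:
$$\text{if $e$ is active and $L(e)$ is dependent with a stable pair $(X,Y)$, then $X_e\subseteq X$.}\tag{4.3}$$
To see this, move $e$ to a node of $X_e\cap X$. It then covers the tight pair $L(e)\wedge(X,Y)$, while $L(e)$ is still its least tight pair.

Let $f\in A_Z$ have head $b$. Let $Z_f$ be obtained from $Z$ by deleting the tails of all stable pairs that contain $b$ in their head and are not covered by $f$. The tail of $f$ always belongs to $Z_f$. From (4.3) we get:
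$$\text{if $e$ is active, $b\in Y_e$ and $X_e\cap Z_f\ne\emptyset$, then $X_e\subseteq Z_f$.}\tag{4.4}$$
In particular, $X_f\subseteq Z_f$ whenever $f$ is active.

*We claim that $f$ covers a stable pair with tail in $Z_f$.* A *candidate* is a state together with a pair $U=(X,Y)$ that is tight and covered by $f$ in that state and has $X\subseteq Z_f$. Candidates exist, since we may take $L(f)$ when $f$ is active. Let $a_0$ be the head of $e_0$. Choose a best candidate according to the following criteria, in this order:

1. $|Y-R|$ is smallest.
2. The number of outer arcs covering $U$ is largest.
3. If possible, $a_0\in X$.
4. $|X|-|Y|$ is smallest if $a_0\in X$, and largest otherwise.

It suffices to show that $U$ remains tight after any step. For then it is again a best candidate in the new state, and so it is stable. Suppose that moving $e=va$ to $y$ destroys its tightness.

*Case 1: $ya$ covers $U$ and $va$ does not.* Then $U$ and $L(e)$ are dependent. We construct a candidate $U'>U$.

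If $b\in Y_e$, take $U':=U\vee L(e)$ in the present state. By (4.4) its tail lies in $Z_f$. It is covered by both $f$ and $e$.

If $b\notin Y_e$, then $f$ covers $U\wedge L(e)$, so its tail $w$ lies in $X_e$. Move $e$ to $w$ instead of $y$. In the resulting state $f$ is active and $U$ has slack $1$. No tight pair covered by $e=wa$ has $b$ in its head. Therefore the head of $L(f)$ omits $a$, and $U\wedge L(f)$ is not tight. By (2.1), $U':=U\vee L(f)$ is tight. It is a candidate in this state, and its head lies in $Y-a$.

In both constructions, if $U'$ ties with $U$ in criterion 1, then every outer arc covering $U$ covers $U'$. If $e$ is outer, $U'$ thus wins by criterion 1 or 2. If $e$ is not outer, then $e=e_0$ and $a_0=a\notin X$, so $U'$ wins by criterion 3 or 4 at the latest.

*Case 2: $ay$ covers $U$ and $av$ does not.* Then $a\in X\subseteq R$, so $e=e_0$. Also $f\ne e_0$, because $b\in Y$, and hence $f$ is outer. The pair $U'$ of Claim 4.2 is a candidate, and it is at least as good as $U$ in criteria 1–3. Since $v\in X_e-Y$, we have $U'<U$, so $U'$ is better.

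Both cases contradict the choice of $U$, and the claim follows.

Let $S_f$ be the least stable pair covered by $f$. Its tail lies in $Z_f$. If $f'\in A_Z$ covers $S_f$, then $S_{f'}\le S_f$. So $S_{f'}$ has $b$ in its head and its tail in $Z_f$. By the definition of $Z_f$ it is covered by $f$, whence $S_{f'}=S_f$.

The distinct pairs $S_f$ therefore form a family of stable pairs, with tails in $Z$, having the following property:
$$\text{each $f\in A_Z$ covers exactly one member, and that member has its tail in $Z_f$.}\tag{4.5}$$
Take such a family with the fewest members, and suppose that two members $U,U'$ are dependent. An arc $f\in A_Z$ covering $U$ does not cover $U'$, although the tail of $U'$ intersects $Z_f$. So the head of $f$ is not in the head of $U'$, and $f$ covers $U\wedge U'$. The same holds for the arcs of $A_Z$ covering $U'$. Replacing $U$ and $U'$ by their meet preserves (4.5), a contradiction. Thus the family is independent. ∎

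We return to arbitrary steps. A set $W\subseteq R$ is *saturated* in a state if there is an independent family of tight pairs with tails in $W$ such that every outer arc with tail in $W$ covers a member.

**Lemma 4.4.** *Suppose that $W$ is saturated and a step moves $e=va$ to $y$. Then some set containing $W\cup\{v,y\}$ is saturated in the new state.*

*Proof.* Apply Lemma 4.3 with $e_0:=e$. Its set $Z$ contains $v$ and $y$. We show that $W\cup Z$ is saturated after the step.

In the old state, take the multiset union of the family for $W$ and the family from Lemma 4.3. Let $c(s)$ be the number of the two sets $W,Z$ that contain $s$. For any nodes $s,t$, at most $c(s)$ members are covered by $st$. Equality holds if $st$ is an outer arc.

As long as two members are dependent and incomparable, replace them by their meet and join. Each replacement increases $\sum(|X|-|Y|)^2$, as in [4, Lemma 2.2], so the process ends. The members stay tight and no $st$ covers more members than before. By Claim 2.2(a), every arc of the augmentation covers exactly as many as before. Call the result $\mathcal L$, and let $\mathcal M$ be the set of its maximal members. Then $\mathcal M$ is independent and has all its tails in $W\cup Z$.

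Let $wb$ be an outer arc with $w\in W\cup Z$. The $c(w)$ members of $\mathcal L$ that it covers form a chain. Suppose that the largest of them lies strictly below another member, and take $t$ in the head of that member. Then $wt$ covers more than $c(w)$ members, which is impossible. So $wb$ covers a member of $\mathcal M$.

The arc $e$ covers some $U_e\in\mathcal L$, and $ya$ covers $U_e$ as well. If $ya$ covers $U\in\mathcal M$, then $U$ and $U_e$ are dependent. Hence $U\ge U_e$, and $va$ also covers $U$. Thus the step can destroy the tightness of a member $(X,Y)$ of $\mathcal M$ only if $a\in X$ and $y\in Y$. Replace each such member as in Claim 4.2.

We obtain a family of pairs with tails in $W\cup Z$ that has three properties in the new state:

- its members are tight;
- every outer arc with tail in $W\cup Z$ covers a member;
- no $st$ with $t\notin R$ covers two members.

If two members are dependent, the head of their join lies in $R$. Every outer arc covering one of them therefore covers their meet, and replacing the two by their meet preserves the three properties. Repeating this gives an independent family. ∎

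We can now finish the proof of the theorem. The empty set is saturated in the initial state. Since steps are reversible, there is a non-empty sequence of steps during which every node of $R$ is marked. By Lemma 4.4, $R$ is saturated in the final state, say by a family $\mathcal F$. Its members are tight, so the number of outer arcs is at most $p(\mathcal F)$. By (4.1), this is at most $g(R)$. The same number of arcs are outer in $F_0$.

For $v\in R$, apply (4.1) to the single pair whose tail is $\{v\}$ and whose head consists of the non-neighbours of $v$ in $G$. This gives $g(v)\ge k-\deg_G(v)$. By (4.2), all nodes of $R$ are thus loose for $F_0$. By Lemma 2.5, at most $|R|-1$ edges of $F_0$ have both ends in $R$. Consequently
$$\deg_{F_0}(R)\le g(R)+2(|R|-1),$$
contradicting (4.2). ∎

**Corollary 4.5.** *For every $k$-connected graph $H\supseteq G$ on $V$, there is a minimum augmentation $F$ with $\deg_{G+F}(v)\le\deg_H(v)+2$ for every $v\in V$.*

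*Proof.* The function $g:=\deg_H-\deg_G$ satisfies (4.1). ∎

The example before Theorem 4.1 shows that its constant $2$ cannot be replaced by $0$. We do not know whether it can be replaced by $1$.

## 5. ALGORITHMIC ASPECTS

The proofs above do not find a minimum augmentation. The proof of Theorem 3.1 can, however, be applied to the output of any exact or approximate augmentation algorithm.

**Theorem 5.1.** *Given $G$, $k$ and an augmentation $F_0$, one can compute in polynomial time an augmentation $F$ with $|F|\le|F_0|$ and $\deg_F\le g_0$. If $\delta\ge k-1$, then $F$ can be chosen to consist of node-disjoint paths.*

*Proof.* Discard parallel copies and repeat the following. If an edge can be deleted, or two edges can be replaced by one, do so. Otherwise the current augmentation is reduced. Stop if no node is overloaded. If some node is overloaded, find a shortest path from the overloaded to the underloaded nodes in the exchange digraph, and make its first move. Such a path exists by Lemma 3.2.

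By Lemma 2.3, the sets $X_e$ can be found by connectivity tests, so each iteration takes polynomial time. After a move, either the augmentation is no longer reduced, or its excess has decreased, or its excess is unchanged and the shortest path has become shorter. The size and the excess are at most $n^2$, and the path length is less than $n$. Hence the number of iterations is polynomial. The last assertion follows as in Corollary 3.5. ∎

Together with Végh's algorithm [13], this finds in polynomial time an optimal augmentation by disjoint paths for every $(k-1)$-connected graph.

Condition (4.1) can also be tested in polynomial time. Consider non-negative weights on the orientations of the missing edges, with total weight at most $g(v)$ leaving each node $v$ and at least $p(U)$ covering each pair $U$. The existence of such weights implies (4.1), and the converse follows from [4, Theorem 2.7]. The covering inequalities can be separated by minimum cut computations, so the ellipsoid method [7] applies.

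For any $g$, we can therefore conclude in polynomial time either that no augmentation obeys $g$, or that some minimum augmentation obeys $g+2$. The proof of Theorem 4.1 may range over exponentially many states, and we have no polynomial algorithm for constructing the augmentation it provides.
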